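\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newcommand{\grad}{\nabla}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SSM}{{\scriptscriptstyle\mathsf{SS}}}
\newcommand{\SSBB}{{\scriptscriptstyle\mathsf{SSBB}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\numberwithin{equation}{section}

\begin{document}

\title[Linear Convergence of Stochastic Steffensen Methods]{A Short Proof of Linear Convergence for Minibatched SVRG and Stochastic Steffensen Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

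\begin{abstract}
Must a convergence proof for SVRG track the distance to the minimizer? It need not, and the proof gets shorter if it tracks the distance to a slightly displaced point. We use this to reprove the theorem on minibatched SVRG from which Zhao, Lai, and Lim derive the linear convergence of their stochastic Steffensen methods. The argument takes a convex combination of two instances of one textbook inequality and telescopes. The customary bound on the variance in terms of optimality gaps is not needed. The resulting contraction factor, $1/(m\mu\eta)+L\eta/b$, is smaller than theirs and holds for every minibatch size $b$ and every learning rate $\eta\le 1/L$.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

Suppose the stochastic variance reduced gradient method (SVRG) is run with learning rate $\eta$, inner loop size $m$, and minibatch size $b$ on a $\mu$-strongly convex average of convex functions with $L$-Lipschitz gradients. One outer iteration then multiplies the expected optimality gap by at most each of the following factors:
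\begin{alignat}{3}
&\text{Johnson--Zhang:}\quad && \frac{1}{m\mu\eta(1-2L\eta)}+\frac{2L\eta}{1-2L\eta} && \text{if } b=1,\ \eta<\frac{1}{2L}, \label{eq:JZ}\\
&\text{Zhao--Lai--Lim:}\quad && \frac{b}{m\mu\eta(b-4L\eta)}+\frac{4(m+1)L\eta}{m(b-4L\eta)}\qquad && \text{if } \eta<\min\Bigl(\frac{b}{4L},\frac1L\Bigr), \label{eq:ZLL}\\
&\text{this article:} && \frac{1}{m\mu\eta}+\frac{L\eta}{b} && \text{if } \eta\le\frac1L. \label{eq:new}
\end{alignat}
The factor \eqref{eq:ZLL} is the main convergence theorem of Zhao, Lai, and Lim \cite[Theorem~3.5]{ZLL}. When $4L\eta<b$, each term of \eqref{eq:new} is smaller than the corresponding term of \eqref{eq:ZLL}. So a proof of \eqref{eq:new} is a proof of their theorem over its whole range of parameters.

This article does three things:
\begin{enumerate}[\upshape (i)]
\item It gives a short, self-contained proof of \eqref{eq:new}. The proof consists of Lemmas~\ref{lem:batch} and \ref{lem:tangent} and Theorem~\ref{thm:main}.
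\item It deduces the linear convergence of both stochastic Steffensen methods, with smaller factors than in \cite{ZLL}.
\item It shows by example that the components must be assumed convex, and that for $b=1$ the threshold $1/L$ on the learning rate cannot be raised.
\end{enumerate}
The proof in (i) is simpler than the earlier ones in two respects.
\begin{enumerate}[\upshape (a)]
\item There is no variance reduction lemma. The shortest earlier proof we know is that of \eqref{eq:JZ} in \cite{JZ}, which treats $b=1$ and is still the one given in recent expositions \cite{Lodhi,Weissmann}. It splits the search direction in two by inserting the component gradients at the minimizer. It then applies $\|u+w\|^2\le2\|u\|^2+2\|w\|^2$, bounds each piece by an optimality gap, and later absorbs one of the gaps into the other side of the inequality. All of these steps disappear. In exchange, we use the triangle inequality once, to bound the initial distance to the displaced point.
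\item Minibatches and large learning rates need no further device. The proof of \eqref{eq:ZLL} follows Xiao and Zhang \cite{XZ}. On top of the steps in (a), it uses a lemma on the function value at the next iterate, an auxiliary full-gradient iterate at every inner step, and a shift of summation index. We need only the second moment of a sample mean.
\end{enumerate}

The factor \eqref{eq:ZLL} was obtained earlier by Kone\v{c}n\'y, Liu, Richt\'arik, and Tak\'a\v{c} \cite[Theorem~1]{KLRT}, in a proximal setting and with $(n-b)/(b(n-1))$ in place of $1/b$, where $n$ is the number of components.

The idea behind the displaced point comes from \emph{accelerated} variants of SVRG, which couple an auxiliary iterate with the snapshot, as in Allen-Zhu's Katyusha \cite{Katyusha}. For one such method, Shang et al.\ \cite[Theorem~1]{ASVRG} obtain a factor resembling \eqref{eq:new}, under a condition on the parameters that for $b<n$ fails as $\eta\to1/L$. The closest work is that of Zhou, Tian, So, and Cheng \cite{ZTSC}, whose method couples the auxiliary iterate with a gradient step from the snapshot. While their snapshot and weights stay fixed, the coupled points move exactly as SVRG iterates do. After this change of variables, their Proposition~4.1 gives the case $b=1$ of our one-step inequality \eqref{eq:step}. Our contribution is to observe that this inequality analyzes plain SVRG with no auxiliary sequence, and to extend it to all $b$ and all $\eta\le1/L$, as \eqref{eq:ZLL} requires.

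\subsection*{Background}

The function to be minimized is
\begin{equation}\label{eq:sum}
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb{R}^d.
\end{equation}
Three points about the statement of \cite[Theorem~3.5]{ZLL} should be noted. First, convexity of the $f_i$ is not listed in \cite[Assumption~3.2]{ZLL}, but the variance bound quoted there from \cite{XZ} relies on it. The theorem is false without it (Section~\ref{sec:quad}), so we assume it explicitly. Second, the restriction on $\eta$ in \eqref{eq:ZLL} is printed only in the second half of their theorem, but their proof imposes it throughout, and we read the theorem that way. Third, their algorithm draws the next snapshot from the inner iterates $0,\dots,m-1$, whereas their proof draws it from $1,\dots,m$. We prove the result for both rules.

\subsection*{Conventions}

Following \cite{ZLL}, we call the coefficient $\eta_k$ of the search direction a \emph{learning rate} and the Barzilai--Borwein parameter $\beta_k$ a \emph{step size}. The outer iterate $x_k$ is the \emph{snapshot}. We write $\E_k$ for expectation conditioned on everything before the inner loop that starts at $x_k$, and $\E_S$ for the average over the current minibatch alone. The learning rate $\eta_k$ may be any positive function of the history before that inner loop. Results of \cite{ZLL} are numbered as in the arXiv version of November 2022.

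\section{Stochastic Multivariate Steffensen Methods}\label{sec:methods}

We recall the methods of \cite{ZLL} and work out an example that shows which hypotheses are needed. Section~\ref{sec:conv} uses only the definitions in Section~\ref{sec:stoc}.

\subsection{Deterministic univariate setting}

The methods are modeled on the iteration
\begin{equation}\label{eq:uni}
x_{k+1}=x_k-\frac{\beta_kf'(x_k)^2}{f'(x_k+\beta_kf'(x_k))-f'(x_k)},\qquad
\beta_k=-\frac{x_k-x_{k-1}}{f'(x_k)-f'(x_{k-1})}.
\end{equation}
Its order of convergence, found in \cite[Theorem~2.2]{ZLL} by Taylor expansion, goes back to Traub \cite{Traub}. For completeness we record the classical argument by secant steps (see also \cite{Sidi}), for which we claim no novelty.

\begin{proposition}[Traub]
Let $f$ be $C^3$ near $x^*$ with $f'(x^*)=0\ne f''(x^*)$, and put $C\coloneqq f'''(x^*)/(2f''(x^*))$. If \eqref{eq:uni} is defined for all $k$ and $\varepsilon_k\coloneqq x_k-x^*\to0$, then $\varepsilon_{k+1}/(\varepsilon_k^2\varepsilon_{k-1})\to C^2$. For $C\neq0$ the order of convergence is exactly $q=1+\sqrt2$.
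\end{proposition}

\begin{proof}
Take $x^*=0$ and write $f'(x)=xh(x)$, where $h(x)=\int_0^1f''(sx)\,ds$ is $C^1$ with $h'(0)=f'''(0)/2$. By the mean value theorem, the secant step from distinct points $u,w\to0$ lands at
\[
\sigma(u,w)\coloneqq\frac{uf'(w)-wf'(u)}{f'(w)-f'(u)}=uw\,\frac{h(w)-h(u)}{f'(w)-f'(u)}=(C+o(1))\,uw.
\]
The limit follows because \eqref{eq:uni} reads $x_{k+1}=\sigma(x_k,\sigma(x_{k-1},x_k))$. If $C\ne0$, then $d_k\coloneqq\log(|\varepsilon_{k+1}|/|\varepsilon_k|^q)$ satisfies $d_k=(2-q)d_{k-1}+O(1)$, and so it is bounded.
\end{proof}

\subsection{Stochastic multivariate setting}\label{sec:stoc}

For $\beta\ne0$ and $\grad f(x)\ne0$, let
\[
Q(x,\beta)\coloneqq\frac{\beta\|\grad f(x)\|^2}{[\grad f(x+\beta\grad f(x))-\grad f(x)]^\tp\grad f(x)}.
\]
The stochastic Steffensen method (SSM) and the stochastic Steffensen--Barzilai--Borwein method (SSBB) are Algorithm~\ref{alg:svrg} with the respective learning rates
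\[
\eta_k^{\SSM}=\frac{1}{\sqrt m}\,Q(x_k,1),\qquad \eta_k^{\SSBB}=\frac bm\,Q(x_k,\beta_k).
\]
Here $\beta_0=-1$ and
\[
\beta_k=-\frac{\|x_k-x_{k-1}\|^2}{[\grad f(x_k)-\grad f(x_{k-1})]^\tp(x_k-x_{k-1})}.
\]
If $x_k=x_{k-1}$, any nonzero $\beta_k$ will do. If $\grad f(x_k)=0$, the methods stay at $x_k$.

\begin{algorithm}[htb]
\caption{Minibatched SVRG}\label{alg:svrg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $x_0\in\mathbb{R}^d$, integers $m\ge1$ and $1\le b\le n$.
\FOR{$k=0,1,\dots$}
\STATE Evaluate $\grad f(x_k)$, fix $\eta_k>0$, and put $x_{k,0}=x_k$.
\FOR{$t=0$ {\bfseries to} $m-1$}
\STATE Draw a fresh uniformly random $b$-element subset $S$ of $\{1,\dots,n\}$.
\STATE Put $v_{k,t}=\frac1b\sum_{i\in S}[\grad f_i(x_{k,t})-\grad f_i(x_k)+\grad f(x_k)]$ and $x_{k,t+1}=x_{k,t}-\eta_kv_{k,t}$.
\ENDFOR
\STATE Draw a fresh uniformly random $j\in\{0,\dots,m-1\}$ and put $x_{k+1}=x_{k,j}$.
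\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Univariate quadratics as a special case}\label{sec:quad}

Let $d=b=1$, $x_0=1$, $\eta_0=\eta$, and $f_i(x)=a_ix^2/2$, where $a_1,\dots,a_n$ have mean $\mu>0$ and variance $s^2>0$. Then $f(x)=\mu x^2/2$ and $L=\max_i|a_i|$. The first inner loop is
\[
x_{0,t+1}=(1-\eta\mu)x_{0,t}-\eta(a_i-\mu)(x_{0,t}-1),
\]
and its last term has conditional mean zero. So $x_{0,t}$ has mean $(1-\eta\mu)^t$, and its variance $V_t$ obeys
\[
V_{t+1}=\gamma V_t+\eta^2s^2[1-(1-\eta\mu)^t]^2,\qquad \gamma\coloneqq(1-\eta\mu)^2+\eta^2s^2.
\]
In particular $V_2>0$. Two choices of the $a_i$ are instructive.
\begin{enumerate}[\upshape (a)]
\item \emph{The components must be assumed convex.} Take $(a_1,a_2)=(100,-98)$ and $\eta=10^{-3}$. Then $\mu=1$, $L=100$, and $\gamma=0.999^2+0.099^2>1$. As $m\to\infty$ we get $\E f(x_1)\ge V_{m-1}/(2m)\to\infty$, whereas \eqref{eq:ZLL} tends to $2/3$.
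\item \emph{The threshold $1/L$ is sharp for $b=1$.} Take $(a_1,\dots,a_n)=(L,0,\dots,0)$ with $n\ge2$, and $1<L\eta<2$. Then $\mu=L/n$, $s^2=\mu(L-\mu)$, and $1-\gamma=\eta\mu(2-L\eta)>0$. The mean of $x_{0,t}$ tends to zero, so
\[
\lim_{m\to\infty}\frac{\E f(x_1)}{f(x_0)}=\lim_{t\to\infty}V_t=\frac{\eta^2s^2}{1-\gamma}=\Bigl(1-\frac1n\Bigr)\frac{L\eta}{2-L\eta}.
\]
This exceeds $1$ for large $n$. By contrast, if $L\eta<1$, then \eqref{eq:new} is below $1$ for large $m$.
\end{enumerate}

\section{Convergence Analysis}\label{sec:conv}

We need two standard facts and include their proofs. The first is a weak form of the variance formula for sampling without replacement. It is trivial when $b=1$.

\begin{lemma}[Second moment of a sample mean]\label{lem:batch}
Let $\xi_1,\dots,\xi_n\in\mathbb{R}^d$ have mean $g$, and put $A\coloneqq\frac1n\sum_i\|\xi_i\|^2$. For a uniformly random $b$-element subset $S$ of $\{1,\dots,n\}$, the vector $v\coloneqq\frac1b\sum_{i\in S}\xi_i$ satisfies
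\[
\E_Sv=g,\qquad \E_S\|v\|^2\le\frac1bA+\Bigl(1-\frac1b\Bigr)\|g\|^2.
\]
\end{lemma}

\begin{proof}
Each index lies in $S$ with probability $b/n$, so $\E_Sv=g$. Each pair of distinct indices lies in $S$ with the same probability $p\ge0$. The vectors $e_i\coloneqq\xi_i-g$ sum to zero, so $\sum_{i\ne j}e_i^\tp e_j=-\sum_i\|e_i\|^2$. Hence
\[
\E_S\|v\|^2-\|g\|^2=\frac1{b^2}\Bigl(\frac bn-p\Bigr)\sum_{i=1}^n\|e_i\|^2\le\frac1{bn}\sum_{i=1}^n\|e_i\|^2=\frac{A-\|g\|^2}{b}.\qedhere
\]
\end{proof}

The second is part of \cite[Theorem~2.1.5]{Nesterov}.

\begin{lemma}[Cocoercivity]\label{lem:tangent}
If $h:\mathbb{R}^d\to\mathbb{R}$ is convex with $L$-Lipschitz gradient, then for all $x,y$,
\[
h(x)+\grad h(x)^\tp(y-x)+\frac1{2L}\|\grad h(x)-\grad h(y)\|^2\le h(y).
\]
\end{lemma}

\begin{proof}
Substitute $u=y+[\grad h(x)-\grad h(y)]/L$ in
\[
h(x)+\grad h(x)^\tp(u-x)\le h(u)\le h(y)+\grad h(y)^\tp(u-y)+\frac L2\|u-y\|^2.\qedhere
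\]
\end{proof}

\begin{assumption}\label{ass}
Each $f_i$ in \eqref{eq:sum} is convex with $L$-Lipschitz gradient. The average $f$ is $\mu$-strongly convex, with minimizer $x^*$ and condition number $\kappa\coloneqq L/\mu$.
\end{assumption}

\begin{theorem}[Linear convergence of Algorithm~\ref{alg:svrg}]\label{thm:main}
Under Assumption~\ref{ass}, if $0<\eta_k\le1/L$, then
\begin{equation}\label{eq:main}
\E_k[f(x_{k+1})-f(x^*)]\le\Bigl(\frac1{m\mu\eta_k}+\frac{L\eta_k}{b}\Bigr)[f(x_k)-f(x^*)].
\end{equation}
If for every $k$ we have $\eta_k\le1/L$ and this factor is at most a constant $\rho<1$, then
\begin{equation}\label{eq:linear}
\E[f(x_k)-f(x^*)]\le\rho^k[f(x_0)-f(x^*)].
\end{equation}
Both statements remain true if the index $j$ in Algorithm~\ref{alg:svrg} is drawn from $\{1,\dots,m\}$. When $\eta_k<\min(b/(4L),1/L)$, they hold a fortiori with the larger factor \eqref{eq:ZLL}.
\end{theorem}

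\begin{proof}
Subtract a constant so that $f(x^*)=0$. Fix $k$, write $y=x_k$ and $\eta=\eta_k$, and define
\[
\theta\coloneqq\frac{L\eta}{b}\in(0,1],\qquad y^+\coloneqq y-\frac1L\grad f(y),\qquad z\coloneqq\theta y^++(1-\theta)x^*.
\]
We will track the distance to $z$, which stays fixed during the inner loop.

Consider the inner step at $x=x_{k,t}$. The vectors $\xi_i\coloneqq\grad f_i(x)-\grad f_i(y)+\grad f(y)$ have mean $g\coloneqq\grad f(x)$, and $v_{k,t}$ is their sample mean. With $A\coloneqq\frac1n\sum_i\|\xi_i\|^2$, expanding the square gives
\[
\frac1n\sum_{i=1}^n\|\grad f_i(x)-\grad f_i(y)\|^2=\frac1n\sum_{i=1}^n\|\xi_i-\grad f(y)\|^2\ge A-2g^\tp\grad f(y).
\]
So Lemma~\ref{lem:tangent}, applied to each $f_i$ at $(x,y)$ and averaged, and then to $f$ at $(x,x^*)$, yields
\begin{align}
f(x)+g^\tp(y^+-x)+\frac{A}{2L}&\le f(y),\label{eq:snap}\\
f(x)+g^\tp(x^*-x)+\frac{\|g\|^2}{2L}&\le0.\label{eq:opt}
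\end{align}
By Lemma~\ref{lem:batch} and $L\eta\le1$,
\[
L\eta\,\E_S\|v_{k,t}\|^2\le\theta A+(L\eta-\theta)\|g\|^2\le\theta A+(1-\theta)\|g\|^2.
\]
Adding $\theta$ times \eqref{eq:snap} to $1-\theta$ times \eqref{eq:opt} therefore gives
\[
f(x)+g^\tp(z-x)+\frac\eta2\,\E_S\|v_{k,t}\|^2\le\theta f(y).
\]
Since $x_{k,t+1}=x-\eta v_{k,t}$ and $\E_Sv_{k,t}=g$, this says exactly that
\begin{equation}\label{eq:step}
f(x_{k,t})+\frac{\E_S\|x_{k,t+1}-z\|^2-\|x_{k,t}-z\|^2}{2\eta}\le\theta f(y).
\end{equation}
Take $\E_k$ and sum over $t=0,\dots,m-1$. The distances telescope, leaving
\begin{equation}\label{eq:epoch}
m\,\E_kf(x_{k+1})\le\frac{\|y-z\|^2}{2\eta}+m\theta f(y).
\end{equation}
The Lipschitz bound $\|\grad f(y)\|\le L\|y-x^*\|$ and strong convexity give
\[
\|y-z\|\le\frac\theta L\|\grad f(y)\|+(1-\theta)\|y-x^*\|\le\|y-x^*\|\le\sqrt{2f(y)/\mu}.
\]
This proves \eqref{eq:main}, and \eqref{eq:linear} follows by taking expectations and iterating.

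If $j$ is drawn from $\{1,\dots,m\}$, imagine one further inner step and sum \eqref{eq:step} over $t=0,\dots,m$. The result is \eqref{eq:epoch} with an extra $f(y)$ on the left and an extra $\theta f(y)$ on the right. Both may be dropped because $\theta\le1$.
\end{proof}

\noindent\textbf{Remark:} For $n\ge2$, keeping $p=b(b-1)/(n(n-1))$ in Lemma~\ref{lem:batch} replaces $1/b$ by $\alpha\coloneqq(n-b)/(b(n-1))$. The same proof with $\theta=\alpha L\eta$ then gives the factor $1/(m\mu\eta)+\alpha L\eta$. This also recovers \cite[Theorem~1]{KLRT} for problems with no regularizer.

\subsection{Linear convergence of stochastic Steffensen method}

To apply Theorem~\ref{thm:main}, it suffices to confine the learning rate to an interval, as is done in \cite[Lemmas~3.6 and 3.8]{ZLL}.

\begin{lemma}\label{lem:Q}
Under Assumption~\ref{ass}, $1/L\le Q(x,\beta)\le1/\mu$ whenever $\beta\ne0$ and $\grad f(x)\ne0$.
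\end{lemma}

\begin{proof}
With $s=\beta\grad f(x)$ we have $1/Q(x,\beta)=[\grad f(x+s)-\grad f(x)]^\tp s/\|s\|^2$. This is at least $\mu$ by strong convexity and at most $L$ by the Lipschitz bound.
\end{proof}

\begin{corollary}[Linear convergence of SSM]
Under Assumption~\ref{ass}, if $\rho\coloneqq(\kappa+1)/\sqrt m<1$, then SSM satisfies \eqref{eq:linear} for every $b$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:Q}, $\eta_k^{\SSM}$ lies between $1/(\sqrt mL)$ and $1/(\sqrt m\mu)\le1/L$. The factor in \eqref{eq:main} is at most $1/(m\mu\eta)+L\eta$. This is convex in $\eta$ and equals $\rho$ at both endpoints.
\end{proof}

The factor in \cite[Corollary~3.7]{ZLL}, proved for $m>16\kappa^2$, exceeds $5\kappa/\sqrt m$, so that result follows.

\subsection{Linear convergence of stochastic Steffensen--Barzilai--Borwein}

Lemma~\ref{lem:Q} holds for every nonzero step size, so only the interval changes.

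\begin{corollary}[Linear convergence of SSBB]
Under Assumption~\ref{ass}, if $m\ge b\kappa$ and $\rho\coloneqq\kappa/b+1/m<1$, then SSBB satisfies \eqref{eq:linear}.
\end{corollary}

\begin{proof}
Now $\eta_k^{\SSBB}$ lies between $b/(mL)$ and $b/(m\mu)\le1/L$. The factor in \eqref{eq:main} is convex in $\eta$, with endpoint values $\kappa/b+1/m$ and $1/b+\kappa/m$. The first exceeds the second by $(\kappa-1)(1/b-1/m)\ge0$.
\end{proof}

The factor in \cite[Corollary~3.9]{ZLL}, stated for $m>\max(4\kappa,b\kappa)$, exceeds $\kappa/b+4\kappa/m$, so that result follows as well.

\section{Conclusion}

The usual analysis of SVRG compares both the iterate and the snapshot with the minimizer, and loses constant factors in separating them. Comparing the iterate directly with the snapshot leaves only a term that is linear in the current gradient, and such a term is removed by moving the point from which distance is measured. This gives (i) a proof with fewer steps, (ii) a smaller contraction factor, and (iii) one range of learning rates for all minibatch sizes. Inequality \eqref{eq:opt} uses $\grad f(x^*)=0$, and we have not treated the proximal variant in \cite[Section~4]{ZLL}.

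\end{document}
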